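# Trading arrays for genes: Identifying active regulators in a binary model of weak regulation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Minreg method rests on the idea that a regulator can be recognized from many regulatees even when none of its links is reliable. We ask how far genes can substitute for arrays in this way. Our model has balanced binary expression, independent candidates, and conditionally independent regulatees of bounded indegree. Regulatory effects have size at most $\sqrt\theta$. Each of at most $k$ active regulators has an effect of this order on an $\Omega(1/k)$ share of the genes, through interactions of order at most $r$.

Suppose there are $O(k)$ candidates and $m=k^\mu\le 1/(2\theta)$ arrays. Let $j$ be the least even integer with $m^{2j}>k^{r+1}$. Away from the values of $\mu$ at which $j$ changes, we prove that $k^{r+1}/(m\theta)^j$ genes are necessary and sufficient, up to polylogarithmic factors. A polynomial-time algorithm attains this bound.

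Given enough genes, the number of arrays therefore need not grow as the signal weakens. The Minreg score lacks this property. With a fixed candidate set, unlimited genes, $m\to\infty$ and $m\theta\to0$, its exact maximizer is consistent if and only if $m^2\theta\to\infty$.

**Keywords:** gene networks; sample complexity; mutual information; incidental parameters.

## INTRODUCTION

Expression datasets contain thousands of genes but few arrays. Pe'er *et al.* (2002, 2006) turned this imbalance to their advantage. Their Minreg algorithm seeks a small set of regulators that predicts many genes. They argue that a high score for one link may be chance, whereas high scores across many regulatees reveal a true regulator. Their approximation bound concerns the optimization of the score, and does not address this statistical argument.

We ask the corresponding statistical question: *when there are too few arrays to detect any single link, how many genes are needed to identify the active regulators?* Genes are not simply additional samples. They are all measured on the same arrays, so a chance correlation between two candidates is repeated in every gene.

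We answer the question in an idealized binary model with independent candidates, whose number is comparable to the number $k$ of active regulators. The answer is a staircase. If regulators act through interactions of order $r$, the number of genes jumps whenever the number of arrays falls below one of
$$k^{(r+1)/4},\quad k^{(r+1)/8},\quad k^{(r+1)/12},\ \dots$$
For $r\ge2$ these steps are lower than a count of unknowns suggests. There are about $k^r$ interaction strengths, yet about $k^{(r+1)/2}$ moments of the data suffice.

We first give an algorithm for arbitrary regulatory logic, and then a matching lower bound. Finally, we examine the Minreg score for a fixed candidate set. At signal level $\theta$, testing one link requires on the order of $1/\theta$ arrays. With unlimited genes the score requires $1/\sqrt\theta$, while our algorithm requires a number independent of $\theta$.

## REGULATION MODEL

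### Weak local regulation

An *array* is a draw of $\omega=(Y,X)$. The vector $Y$ holds the values of a set $\mathcal C$ of $N\ge2$ candidates, and is uniform on $\{\pm1\}^{\mathcal C}$. Given $Y$, the regulatees $X_1,\dots,X_n\in\{\pm1\}$ are independent, and
$$E[X_g\mid Y]=\sqrt\theta\,v_g(Y),\qquad 0<\theta\le\tfrac14 .$$
The *logic* $v_g$ is an unknown function of at most $d$ candidates, with $|v_g|\le1$ and $Ev_g=0$. We expand it as $v_g=\sum_S\hat v_g(S)\chi_S$, where $\chi_S=\prod_{c\in S}Y_c$.

The relative entropy between the data from $m$ arrays and the same data with $v_g$ replaced by zero is at most $m\theta$. When $m\theta\to0$, one cannot even tell whether a given gene is regulated.

### Global constraints

The *active set* $R$ consists of the candidates on which some $v_g$ depends. Fix $0<\gamma\le1/8$ and $1\le r\le d$, and let $k\le N$.

DEFINITION 1. *A network is $(k,r)$-visible if $|R|\le k$ and the following holds for every $c\in R$: at least $\gamma n/k$ genes $g$ have a set $S\ni c$ with $|S|\le r$ and $|\hat v_g(S)|\ge\gamma$.*

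Suppose that flipping $c$ changes $v_g$ by at least $2^d\gamma$ in some context. Then $|\hat v_g(S)|\ge\gamma$ for some $S\ni c$, so $r=d$ covers arbitrary logic. If $v_g$ is monotone in $c$, we can take $S=\{c\}$. Thus $r=1$ covers activators and inhibitors.

### Formal problem definition

PROBLEM 1. Active Set Recovery. *Given the parameters $d,r,\gamma,k,\theta$ and $m$ independent arrays from a $(k,r)$-visible network, find $R$.*

Throughout, $j\ge2$ is a fixed even integer. Unless stated otherwise, $C$ denotes constants that depend only on $d$, $j$ and $\gamma$.

## RECOVERY ALGORITHM

### Peeling algorithm

On any $j$ arrays we can evaluate the kernel
$$M(\omega_1,\dots,\omega_j)=\frac1{n\theta^{j/2}}\sum_g\prod_{i=1}^jX_g(\omega_i).$$
Its coefficient on $\chi_S^{\otimes j}$ is $n^{-1}\sum_g\hat v_g(S)^j$. Since $j$ is even, activation and inhibition do not cancel. Put
$$K_c=\sum_{S\ni c,\ |S|\le r}\chi_S^{\otimes j},\qquad s=\gamma^{j+1}/k .$$
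Then $E[K_cM]$ is at least $s$ for active $c$, and is zero for inactive $c$.

A direct estimate of this quantity suffers from chance correlation with the large coefficients of $M$. We therefore remove those first. They need not be estimable one at a time, so we remove them in families.

A *pattern* $\sigma$ on $I\subseteq[j]$ assigns to each $i\in I$ a nonempty set $S_i$ of at most $d$ candidates. For a kernel $\Delta$, define
$$\chi_\sigma=\prod_{i\in I}\chi_{S_i}(\omega_i),\qquad \Delta_\sigma=E_{\omega_I}[\chi_\sigma\Delta],\qquad \mathrm{en}(\sigma)=\|\Delta_\sigma\|^2 .$$
Here $\Delta_\sigma$ is a function of the remaining arguments, and the norm is that of $L^2$. We call $\mathrm{en}(\sigma)$ the *energy* of $\sigma$. The empty pattern has energy $\|\Delta\|^2$.

We divide the arrays into blocks of size $b$, and call a block *fresh* if it has not yet been used. The algorithm uses three operations.

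- The estimate $\hat\Delta_\sigma$ replaces $E_{\omega_I}$ by the average over a product of $|I|$ fresh blocks.
- The statistic $Z_c$ is the average of $K_c\Delta$ over a product of $j$ fresh blocks.
- To *measure* a statistic is to compute it $C\log(N/\delta)$ times on fresh blocks and keep the largest square. Here $\delta$ is the allowed failure probability.

All patterns, or all candidates, treated in one line of Figure 1 share the same blocks.

Order the subsets of $[j]$ by size as $I_0=\emptyset,I_1,\dots,I_h=[j]$. With $\lambda=C\log^C(N/\delta)$ as given below by Lemma 1, the parameters are
$$T=\lceil C\log(N/\delta)\rceil,\quad A=C\lambda^2T,\quad b=\Big\lfloor\frac m{C\log^2(N/\delta)}\Big\rfloor,\quad B_*=\frac{s^2b^j}{C\lambda N^{r-1}} .$$

```
Peel Algorithm
set Δ = M, and L_I = ∅ for every nonempty I ⊆ [j]
for B = 2^T B*, 2^(T-1) B*, ..., 2B* {            // one round
  for t = 1 ... h { set I = I_t
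    foreach pattern σ on I, measure Δ̂_σ evaluated at fresh arrays
    add to L_I every σ whose measurement exceeds A^t B / (2 b^|I|)
    using fresh blocks, set Δ = Δ − Σ_{σ ∈ L_I} χ_σ Δ̂_σ } }
foreach candidate c, measure Z_c
output each c that occurs in a list or has measurement ≥ s²/2
```

**Fig. 1.** The peeling algorithm. Lists are never emptied, so every listed pattern is subtracted again in each later round.

The algorithm uses $O(\log^2(N/\delta))$ blocks. It stores $\Delta$ as a table on $j$-tuples of distinct unused arrays, and so runs in polynomial time.

### Recovery bounds

THEOREM 1. *Let $Q=k^2N^{r-1}$ and $0<\delta\le1/2$. Suppose that*
$$m^{2j}\ge CQ\log^C(N/\delta)\qquad\text{and}\qquad n(m\theta)^j\ge CQ\log^C(N/\delta).$$
*Then, for every $(k,r)$-visible network, Peel outputs $R$ with probability at least $1-\delta$.*

We need two lemmas. Let $\xi_g=X_g-E[X_g\mid Y]$. Let $\mathcal W$ be the space of functions $q+\sum_gq_g\xi_g$, where $q$ and the $q_g$ are polynomials in $Y$ of degree at most $2d$.

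LEMMA 1. *Let each coordinate of a random vector $Z$ be a linear combination of products $f_1(\omega_1)\cdots f_j(\omega_j)$. Here $f_i\in\mathcal W$, and $\omega_i$ belongs to the $i$-th of $j$ disjoint blocks. Then for $p\ge2$,*
$$\|Z\|_p\le(Cp)^{(d+1)j}\|Z\|_2 .$$
*For any fixed $C'$ and suitable $\lambda=C\log^C(N/\delta)$, each of the following consequently fails with probability at most $(\delta/N)^{C'}$:*

*(a) $|Z|^2\le\lambda E|Z|^2$;*

*(b) the measurement of a scalar $Z$ lies between $EZ^2/2$ and $\lambda EZ^2$.*

PROOF. We use two standard inequalities. A polynomial of degree $D$ in independent signs satisfies $\|q\|_p\le p^{D/2}\|q\|_2$ (O'Donnell, 2014, Chapter 9). Independent centred variables satisfy
$$\Big\|\sum_i\zeta_i\Big\|_p\le2\sqrt p\,\Big(\sum_i\|\zeta_i\|_p^2\Big)^{1/2},$$
by symmetrization and Khintchine's inequality.

Given $Y$, the $\xi_g$ are independent, centred, bounded by 2, and have variance at least $3/4$. Applying the second inequality conditionally, and then the first, gives $\|f\|_p\le Cp^{d+1/2}\|f\|_2$ on $\mathcal W$. A further application of the second gives the factor $Cp^{d+1}$ for sums of such functions over a block.

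The triangle inequality in $L^{p/2}$ extends any such bound to vectors. Applying the vector bound to one block at a time multiplies the factors, which proves the moment bound.

Statement (a) is Markov's inequality with $p=C\log(N/\delta)$. The case $p=4$ and the Paley–Zygmund inequality show that $Z^2\ge EZ^2/2$ with probability at least $1/C$. Together with (a), this gives (b). ∎

The functions $\chi_S$, for $1\le|S|\le d$, and $\xi_g/\|\xi_g\|$ are orthonormal. Every kernel $\Delta$ in Figure 1 lies in the span of their $j$-fold tensor products. *Coefficients* will refer to this basis.

A subtraction step erases the coefficients that extend a listed pattern. It replaces them by those of the error
$$\Xi=\sum_{\sigma\in L_I}\chi_\sigma(\Delta_\sigma-\hat\Delta_\sigma),$$
and leaves all other coefficients unchanged.

Call a list on $I$ *$\varepsilon$-thin* if, for every $I'\subsetneq I$, each pattern on $I'$ has at most $\varepsilon b^{|I|-|I'|}$ extensions in the list.

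LEMMA 2. *For every pattern $\sigma$ on $I$,*
$$E\|\hat\Delta_\sigma-\Delta_\sigma\|^2\le\sum_{I'\subsetneq I}b^{|I'|-|I|}\,\mathrm{en}(\sigma|_{I'}).\tag{1}$$
*If $L_I$ is $\varepsilon$-thin with $\varepsilon\le1$, then $E\|\Xi\|^2\le2^j\varepsilon\|\Delta\|^2$. Moreover, for every pattern $\tau$ on any $J$,*
$$E\|\Xi_\tau\|^2\le\sum_{I'\subsetneq I}b^{|J'|-|J|}\,\mathrm{en}(\tau|_{J'}),\qquad J'=(J\setminus I)\cup(J\cap I').\tag{2}$$

PROOF. Regard $\chi_\sigma\Delta$ as a vector-valued function of $\omega_I$, and take its orthogonal Hoeffding decomposition. Averaging over blocks multiplies the variance of the component indexed by $U\subseteq I$ by $b^{-|U|}$. The squared norm of this component is at most that of the conditional expectation given $\omega_U$. The latter equals $\mathrm{en}(\sigma|_{I\setminus U})$. This proves (1).

Now apply (1) to the function $\Delta_{\tau|_{J\setminus I}}$, and sum over the listed $\sigma$ that agree with $\tau$ on $I\cap J$:
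$$E\|\Xi_\tau\|^2\le\sum_{I'\subsetneq I}b^{|I'|-|I|}\sum_\sigma\mathrm{en}\big(\sigma|_{I'}\cup\tau|_{J\setminus I}\big).$$
Group these $\sigma$ by their restriction to $I'\setminus J$. By thinness, each group has at most $b^{|I|-|I'\cup(I\cap J)|}$ members. By Bessel's inequality, the energies of the different groups sum to at most $\mathrm{en}(\tau|_{J'})$. Since
$$|I'|-|I'\cup(I\cap J)|=|J'|-|J|,$$
we obtain (2). When $J=\emptyset$, every group size carries the additional factor $\varepsilon$, which gives the bound on $E\|\Xi\|^2$. ∎

PROOF OF THEOREM 1. Conditionally on the blocks already used, Lemma 1 applies to every measured statistic and every coefficient vector $\Xi_\tau$. By a union bound, we may assume that all its conclusions hold.

*Initial kernel.* Write $M=M_0+M_1$, where $M_0=n^{-1}\sum_gv_g^{\otimes j}$. Then $\|M_0\|\le1$, and the absolute values of its coefficients sum to at most $2^{dj}$. Every term of $M_1$ contains a factor $\xi_g$. The contributions of different genes to $M_1$ are therefore orthogonal, and $\|M_1\|^2\le1/(n\theta^j)$.

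The two hypotheses of the theorem give $b\ge1$ and
$$B_*\ge\frac8{n\theta^j},\qquad B_*\ge64\cdot4^{dj}A^hb^{-j}.\tag{3}$$
Since $B_*\ge1/(C\lambda Q)$, our choice of $T$ ensures $\|M\|^2\le2^TB_*$.

*One round.* Suppose a round starts with $\|\Delta\|^2\le B$. We claim that after step $t$,
$$\mathrm{en}(\tau)\le A^tB\,b^{-|J|}\quad\text{for all }\tau\text{ on }J\in\{I_0,\dots,I_t\}.\tag{4}$$
This holds for $t=0$. Assume it for $t-1$, and let $I=I_t$.

By (1), the statistic measured for $\sigma$ has second moment between $\mathrm{en}(\sigma)$ and $\mathrm{en}(\sigma)+2^jA^{t-1}Bb^{-|I|}$. Hence an unlisted pattern has energy at most $A^tBb^{-|I|}$. A newly listed pattern has energy at least $A^tBb^{-|I|}/(4\lambda)$.

By Bessel's inequality and the induction hypothesis, the new entries form a $(4\lambda/A)$-thin list. Each list is extended at most $T$ times, so $L_I$ is $\varepsilon$-thin with $\varepsilon=4\lambda T/A$. We choose the constant in $A$ so that $2^j\lambda\varepsilon\le1/(16h)$.

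For $J\in\{I_0,\dots,I_t\}$, every set $J'$ in (2) precedes $I_t$. Thus
$$\|\Xi_\tau\|^2\le2^j\lambda A^{t-1}Bb^{-|J|}.$$
For $J\ne I$, the energy of $\tau$ increases by at most this amount. For $J=I$, listed patterns now have at most this energy, and unlisted patterns are unchanged. As $A\ge1+2^j\lambda$, claim (4) follows.

*The round halves the bound.* Each step has $\|\Xi\|^2\le\|\Delta\|^2/(16h)$. So $\|\Delta\|^2\le2B$ throughout the round, and the squared norms of its errors sum to at most $B/8$.

A coefficient that extends a listed pattern was overwritten during this round. Such coefficients contribute at most $B/8$ to the final value of $\|\Delta\|^2$.

Every other coefficient still has its value in $M$. Those belonging to $M_1$ contribute at most $B/8$, by (3). Those belonging to $M_0$ each have size at most $(A^hBb^{-j})^{1/2}$, by (4) with $J=[j]$. By (3), they contribute at most
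$$2^{dj}(A^hBb^{-j})^{1/2}\le B/8 .$$
The round therefore ends with $\|\Delta\|^2\le B/2$. After the last round, $\|\Delta\|^2\le B_*$.

*Inactive candidates.* Let $c\notin R$. Then $Y_c$ is independent of the rest of its array, and $M$ does not depend on it. While $\Delta$ does not depend on $Y_c$, patterns containing $c$ have zero energy and are not listed. By induction, $c$ is never listed and $\Delta$ never depends on $Y_c$.

It follows that averaging $K_c\Delta$ over any one argument gives zero. Cauchy–Schwarz and Lemma 1 with $p=4$ now yield
$$EZ_c^2=b^{-j}E[K_c^2\Delta^2]\le Cb^{-j}N^{r-1}B_*\le\frac{s^2}{4\lambda},$$
where the last step fixes the constant in $B_*$. So $c$ is rejected.

*Active candidates.* Let $c\in R$. If $c$ occurs in a list, it is output. Otherwise the coefficients of $\chi_S^{\otimes j}$ with $S\ni c$ were never changed. Then $EZ_c=E[K_cM]\ge s$, and the measurement is at least $s^2/2$. ∎

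## LIMITS OF RECOVERY

We now show that no method does substantially better. When arrays are scarce, the low-order moments of a regulator can be imitated by small changes in how often other parent sets are used. The network must be chosen before the arrays are drawn, so we hide these changes in a random perturbation.

THEOREM 2. *Let $k\to\infty$, with $N\ge k$, $n\ge k\log^2k$ and $m\theta\le1/2$. Suppose that*
$$m^{2(j-2)}\le\frac{k^{r+1}}{\log^Ck}\qquad\text{and}\qquad n(m\theta)^j\le\frac{k^{r+1}}{\log^Ck}.$$
*Then every estimator of $R$ fails with probability at least $1/2-o(1)$ on some $(k,r)$-visible network.*

We use the matrix Chernoff bounds (Tropp, 2015, Theorem 5.1.1). Let $\Gamma$ be a sum of independent positive semidefinite $H\times H$ matrices, each of norm at most $\beta$. If $E\Gamma$ is the identity, then
$$E\|\Gamma\|\le2+\beta\log H,\qquad P\big(\lambda_{\min}(\Gamma)\le\tfrac12\big)\le He^{-1/(8\beta)}.\tag{5}$$

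PROOF. *Two random networks.* Take disjoint groups $G_1,\dots,G_r$ of $\lfloor(k-1)/r\rfloor$ candidates each, and one further candidate $c$. A *transversal* is a set with one member from each group. Mark $\ell=\lceil m^{(j-2)/r}\log^2k\rceil$ members of each group, which the first hypothesis permits. There are $L=\ell^r$ transversals of marked candidates.

Each gene independently chooses a set $S$ with probability $w_S$, and takes $v_g=\pm\chi_S$ with a fair sign. With the remaining probability it takes $v_g=0$. The weights $w$ are the sum of three parts.

1. A total weight of $1/4$ is spread evenly over all transversals.
2. Each marked transversal receives $1/(8L)+z_S$. The $z_S$ are independent centred Gaussians with standard deviation $1/(8L\log k)$.
3. Under hypothesis 1 only, a total weight of $1/k$ is spread evenly over the sets consisting of $c$ and one member from each of $G_1,\dots,G_{r-1}$. Call this vector $u$. Then $\|u\|^2\le Ck^{-r-1}$.

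With probability $1-o(1)$, all $|z_S|\le1/(8L)$. We then call $z$ *admissible*. Otherwise we define the network arbitrarily. For admissible $z$, a gene is unregulated with probability at least $1/4$.

By the scalar Chernoff bound, both networks are $(k,r)$-visible with probability $1-o(1)$, and $c$ is active only under hypothesis 1. It suffices to show that the two laws of the data have total variation distance $o(1)$.

*The law of a gene.* Condition on the matrix $y$ of candidate values, which has the same law under both hypotheses. For a set $U$ of arrays, put $\phi_{U,S}=\prod_{i\in U,\,a\in S}y_{ia}$. Given admissible $z$, the profiles $x\in\{\pm1\}^m$ of the genes are independent. Their density with respect to the uniform law is
$$1+\sum_{|U|\ge2\text{ even}}\theta^{|U|/2}\Big(\sum_Sw_S\phi_{U,S}\Big)\prod_{i\in U}x_i,\tag{6}$$
which is at least $1/4$. The contribution of $c$ to the inner sum is $t_U=\sum_Su_S\phi_{U,S}$. By orthogonality, $Et_U^2=\|u\|^2$.

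*A matrix estimate.* Given any $H$ distinct sets $U$, let $\Phi=(\phi_{U,S})$ have these rows, and the marked transversals as columns. Put $D_a=\mathrm{diag}(\phi_{U,\{a\}})$. Starting from the all-ones matrix $\Gamma_0$, define
$$\Gamma_i=\frac1\ell\sum_{\text{marked }a\in G_i}D_a\Gamma_{i-1}D_a .$$
Then $\Gamma_r=\Phi\Phi^{\top}/L$. Given $\Gamma_{i-1}$, the bounds (5) apply with $\beta=\|\Gamma_{i-1}\|/\ell$. With $\alpha=(\log H)/\ell$, induction gives
$$E\|\Gamma_i\|\le2(1+\alpha+\dots+\alpha^{i-1})+H\alpha^i.\tag{7}$$

*Matching the low moments.* Take as rows all $U$ of even size between 2 and $j-2$. If there are none, set $z^*=0$. Otherwise $H\le m^{j-2}$ and $\log m=O(\log k)$, so (7) gives $E\|\Gamma_{r-1}\|/\ell=O(\log^{-2}k)$.

By Markov's inequality, $\|\Gamma_{r-1}\|/\ell\le\log^{-3/2}k$ with probability $1-o(1)$. By (5), we then have $\Phi\Phi^\top\succeq(L/2)\,\mathrm{Id}$ with probability $1-o(1)$. Markov's inequality also gives $\sum t_U^2\le H\|u\|^2\log k$ over these rows, with probability $1-o(1)$. On these events, $\Phi z^*=(t_U)$ has a solution with
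$$\|z^*\|^2\le\frac{2H\log k}L\|u\|^2\le\|u\|^2 .$$

Under hypothesis 0, replace $z$ by $z+z^*$. Given $y$, this changes its law in total variation by at most $8L\|z^*\|\log k$. By the first hypothesis, this is $o(1)$. In particular, both $z$ and $z+z^*$ are admissible with probability $1-o(1)$.

*The remaining moments.* Compare hypothesis 1 at $z$ with hypothesis 0 at $z+z^*$. The terms of (6) with $|U|<j$ agree. Let $\Phi_i$ have all sets of $i$ arrays as rows. By Parseval's identity, the $\chi^2$-divergence for one gene is at most
$$8\sum_{i\ge j}\theta^i\Big(\sum_{|U|=i}t_U^2+\|\Phi_i\|^2\|z^*\|^2\Big).$$
The first inner term has mean at most $m^i\|u\|^2$. The second vanishes if there were no rows to match. Otherwise (7) gives $E\|\Phi_i\|^2\le Ci^rm^i\log^{3r}k$.

Since $m\theta\le1/2$, Markov's inequality bounds the divergence by $C(m\theta)^jk^{-r-1}\log^{3r+1}k$, with probability $1-o(1)$. By the second hypothesis, the relative entropy for all $n$ genes is $o(1)$. Pinsker's inequality completes the proof. ∎

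Theorems 1 and 2 together give the staircase.

COROLLARY 1. *Fix $\mu>0$ such that $(r+1)/(4\mu)$ is not an integer, and let $j=2\lceil(r+1)/(4\mu)\rceil$. Let $m=\lceil k^\mu\rceil$, $m\theta\le1/2$ and $n\ge k\log^2k$. Assume either $N=O(k)$, or $r=1$ and $N=k^{O(1)}$. Then, up to powers of $\log k$, the threshold number of genes for Active Set Recovery is*
$$n^*=\frac{k^{r+1}}{(m\theta)^j}.$$

For example, take arbitrary logic with indegree 3. The threshold is $k^4/(m\theta)^2$ for $\mu>1$, and $k^4/(m\theta)^4$ for $1/2<\mu<1$.

## STATISTICAL POWER OF THE MINREG SCORE

Minreg seeks a set $R'$ maximizing
$$F(R')=\sum_g\max_{P\subseteq R',\,|P|\le d}\hat I(X_g;P),$$
where $\hat I$ is the empirical mutual information. We grant it exact optimization and unlimited genes.

Fix $d<k<N$ and finitely many logics, each used by an equal share of the genes, with $|R|=k$. Constants in this section may depend on these choices. As $n\to\infty$, $F(R')/n$ converges to its conditional expectation $f(R')$ given the candidate values.

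THEOREM 3. *In this setting, let $m\to\infty$ and $m\theta\to0$.*

*(a) If $m^2\theta\to\infty$, then with probability tending to 1, $R$ is the unique maximizer of $f$ among $k$-sets.*

*(b) If $m^2\theta$ is bounded, then with probability bounded away from 0, another $k$-set has a strictly larger value of $f$.*

These networks are $(k,d)$-visible for small enough $\gamma$. By Theorem 1, Peel with unlimited genes is consistent whenever $m\to\infty$, however small $\theta$ is.

The proof needs a normal approximation with error $1/m$, which convexity provides.

LEMMA 3. *Let $V$ be a sum of $m$ fair signs divided by $\sqrt m$, and let $Z$ be standard normal. If $\varphi$ is convex and $|\varphi'(x)|\le K(1+|x|)$, then $|E\varphi(V)-E\varphi(Z)|\le CK/m$.*

PROOF. Assume $\varphi(0)=0$, and let $\eta=2/\sqrt m$ be the lattice spacing of $V$. On the lattice, $P(V=x)/\eta$ differs from the normal density by at most $C/(m(1+x^4))$. This is the nonuniform local limit theorem for symmetric summands (Petrov, 1975, Chapter VII).

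Obtain $V'$ by adding to $V$ an independent symmetric triangular variable on $[-\eta,\eta]$. Its density interpolates these lattice values linearly, and so obeys the same bound everywhere. Hence $|E\varphi(V')-E\varphi(Z)|\le CK/m$. By convexity,
$$0\le E\varphi(V')-E\varphi(V)\le\sum_xP(V=x)\big[\varphi(x+\eta)-2\varphi(x)+\varphi(x-\eta)\big].$$
Over a unit interval around $x$, the nonnegative brackets telescope to at most $CK\eta(1+|x|)$. Since $P(V=x)\le C\eta/(1+x^4)$, the sum is at most $CK\eta^2$. ∎

PROOF OF THEOREM 3. Let $\pi_a$ be the frequency of the configuration $a\in\{\pm1\}^{\mathcal C}$ among the arrays. For nonempty $S\subseteq\mathcal C$, put $\rho_S=\sum_a\pi_a\chi_S(a)$. The vector $\rho$ determines $\pi$, and $\sqrt m\rho$ converges to a standard normal vector. We may thus assume $\|\rho\|\le m^{-1/3}$.

*Quadratic approximation.* For a profile $x$, let $U_a$ be $m^{-1/2}$ times its sum over the arrays with configuration $a$. The entropy of a sign with mean $t$ is $\log2-t^2/2+O(t^4)$. Therefore
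$$2m\hat I(x;P)=q_P(U)+O(\|U\|^4/m),\qquad q_P(U)=\sum_B\frac{U_B^2}{\pi_B}-\Big(\sum_aU_a\Big)^2 .$$
Here $B$ ranges over the configurations of $P$, and $U_B,\pi_B$ are the corresponding sums. Each $q_P$ is positive semidefinite.

Write $G(x)=2m\max_{P\subseteq R'}\hat I(x;P)$. It suffices to consider $|P|=d$. For uniform $x$, $G$ converges in law, with bounded moments, to
$$\Lambda=\max_{P\subseteq R'}\sum_{\emptyset\ne S\subseteq P}Z_S^2 .$$
The $Z_S$ are independent standard normals, the limits of $\sum_a\chi_S(a)U_a$.

*The signal.* A gene with logic $v$ has density $\prod_i(1+\sqrt\theta\,v(y_i)x_i)$. Since $G(x)=G(-x)$, only the even part matters. This part is
$$1+\frac{m\theta}2\Big[\Big(\sum_av(a)U_a\Big)^2-\sum_a\pi_av(a)^2\Big],$$
plus a remainder of $L^2$ norm $O((m\theta)^2)$.

The function $\Lambda$ is even in each $Z_S$. Averaged over genes, regulation therefore raises the mean of $G$ by $m\theta(\Sigma(R')+o(1))$, where
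$$\Sigma(R')=\sum_{S\subseteq R',\ 1\le|S|\le d}\kappa_{|S|}\,\frac1n\sum_g\hat v_g(S)^2,\qquad \kappa_{|S|}=\tfrac12\mathrm{Cov}(\Lambda,Z_S^2).$$
Each $\kappa_{|S|}$ is positive, because $\Lambda$ is nondecreasing and nonconstant in $Z_S^2$. So $R$ is the unique maximizer of $\Sigma$ among $k$-sets.

*The bias.* Let $\Psi_{R'}(\rho)$ be the mean of $\max_Pq_P(U)$ when $U_a=\sqrt{\pi_a}\,\zeta_a$ and $\zeta$ is standard normal. The maximum is convex, with gradient $O(\|U\|)$. Applying Lemma 3 to one coordinate at a time gives
$$2mf(R')=\Psi_{R'}(\rho)+m\theta\big(\Sigma(R')+o(1)\big)+O(1/m).\tag{8}$$
The value $\Psi_0=\Psi_{R'}(0)$ is the same for all $k$-sets. We claim that near zero,
$$\|\nabla\Psi_{R'}(\rho)\|\le C\|\rho\|.\tag{9}$$
Changing the sign of any candidate preserves $\Psi_{R'}$. So its gradient at zero vanishes, and it remains to bound the change in the gradient.

For $d=1$, $\Psi_{R'}$ is the mean of the largest square of $k$ standard normals. Their correlation matrix is smooth in $\rho$ and nonsingular, so $\Psi_{R'}$ is smooth.

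For $d\ge2$, each $q_P$ is a quadratic form in $\zeta$ that depends smoothly on $\rho$. The gradient of $\Psi_{R'}$ is the mean gradient of the almost surely unique maximizing form. The maximizers at $\rho$ and at 0 differ only if two of the forms at 0 are within $C\|\rho\|\|\zeta\|^2$ of each other.

This event is independent of $\|\zeta\|$, so we may compute its probability given $\|\zeta\|\le1$. The difference of two forms at 0 is a difference of independent $\chi^2$ variables, each with at least two degrees of freedom. It has bounded density, so the probability is $O(\|\rho\|)$. This proves (9).

By (9), $\Psi_{R'}(\rho)-\Psi_0$ is of order $1/m$ in probability. If $m^2\theta\to\infty$, the signal dominates in (8). This proves (a).

*A harmful correlation.* Fix $W\subseteq R$ with $|W|=d+1$, and a $k$-set $R'$ that does not contain $W$. Suppose first that $\rho_W=t$ and all other coordinates of $\rho$ vanish.

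Then $q_P=\sum_{\emptyset\ne S\subseteq P}Z_S^2$ as before. The only change is that the disjoint pairs $Z_S,Z_{S'}$ with $S\triangle S'=W$ have correlation $t$. No such pair lies within $R'$, so $\Psi_{R'}=\Psi_0$. For $R$, the Hermite expansion of the bivariate normal density and the evenness of $\Lambda$ give
$$\Psi_R=\Psi_0+\frac{t^2}2\sum_{\{S,S'\}}E\big[\Lambda\,(Z_S^2-1)(Z_{S'}^2-1)\big]+O(t^4).$$
The sum runs over the pairs with both members occurring in $\Lambda$. It includes $\{a\},W\setminus\{a\}$ for $a\in W$, so it is nonempty.

No $P$ contains both $S$ and $S'$. As a function of $e=Z_S^2$ and $e'=Z_{S'}^2$, $\Lambda$ thus has the form $\max(a_1+e,\ a_2+e',\ a_3)$. With independent copies $\tilde e,\tilde e'$, the corresponding summand equals
$$\tfrac14E\Big[(e-\tilde e)(e'-\tilde e')\big(\Lambda(e,e')-\Lambda(\tilde e,e')-\Lambda(e,\tilde e')+\Lambda(\tilde e,\tilde e')\big)\Big].$$
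The integrand is never positive, and it is negative when $e$ and $e'$ are both sufficiently large. Hence $\Psi_R\le\Psi_0-c_0t^2$ for small $t$ and some $c_0>0$.

Finally, consider the event that $\sqrt m\rho_W\in[K,K+1]$ and all other coordinates of $\sqrt m\rho$ lie in $[-1,1]$. For fixed $K\ge1$, its probability has a positive limit. On this event, (8) and (9) give
$$2m^2\big(f(R)-f(R')\big)\le-c_0K^2+CK+Cm^2\theta .$$
If $m^2\theta$ is bounded, this is negative for large $K$, which proves (b). ∎

## DISCUSSION

Within our model, the intuition behind Minreg is correct: the active set can be recovered exactly while no single link is detectable. The Minreg score realizes part of this gain. Maximizing over parents rewards sets of candidates that happen to be uncorrelated on the arrays at hand, and every gene repeats that reward. This is an instance of the incidental parameter problem of Neyman and Scott (1948).

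The closest earlier results concern a common support in linear models. Kolar *et al.* (2011) analyse many weak responses in a normal means model. Ramesh *et al.* (2021) obtain a tight trade-off with fewer measurements than active variables, when each response has its own independent design. With a shared design, covariance methods recover supports of size up to about $m^2$ (Pal and Vaidyanathan, 2015; Fengler *et al.*, 2021). This corresponds to the first step of our staircase for $r=1$. Higher cumulants are known to resolve more sources on specially designed sensor arrays (Pal and Vaidyanathan, 2012). To our knowledge, the matching bounds on every step, the exponent $(r+1)/2$ for interactions, and Theorem 3 are new.

Several of our tools have precedents. The first distinguishing moment also governs sample size in multi-reference alignment (Bandeira *et al.*, 2020). Searching by the energy of families of Fourier coefficients appears in Kushilevitz and Mansour (1993), and repeated subtraction with fresh samples in sparse Fourier algorithms (Hassanieh *et al.*, 2012). Testing against a fitted residual follows the debiasing approach of Zhang and Zhang (2014). The matrix $\Phi$ is related to the row products of Rudelson (2012).

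Our results are theoretical, and we have not tested Peel on expression data. Three questions remain. First, real candidates are correlated and Minreg uses three expression levels, whereas our proofs assume independent candidates and balanced binary values. Second, for $r\ge2$ and $N$ much larger than $k$, our upper bound involves $k^2N^{r-1}$ and our lower bound $k^{r+1}$. Third, Theorem 3 fixes $k$ and $N$, and does not say how the bias of the score grows with them.
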